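# Limits of Learning-Rate Projection in Discrete-Time Parameter Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cui, Gaudio and Annaswamy bound a time-varying learning rate by clipping its eigenvalues, and state that the parameter error then stays bounded without excitation. We show that clipping can make the error grow exponentially, even with constant parameters, no noise and persistent excitation. For their algorithm with large $\lambda_\Gamma$, we locate the transition from stability to divergence, in every dimension $N\ge2$, at
$$\kappa\Gamma_{\max}/\lambda_\Omega=1+4(2-\lambda_\Gamma\lambda_\Omega)\lambda_\Gamma^{-2}+O(\lambda_\Gamma^{-3}).$$
A two-tap plant with a periodic input gives a counterexample to their stability theorem. We also show that the clipped Kalman parameter tracker is stable if and only if its process noise is isotropic or its covariance cannot leave the ceiling. Finally, resetting is the only projection that is stable for all process noise sequences.

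## 1 Introduction

An estimator that is to follow changing parameters must keep its learning rate away from zero. The mechanisms that achieve this tend to drive the learning rate to infinity when excitation is poor, so they need a safeguard. A natural one is to cut every eigenvalue off at a ceiling. This paper determines limits on the stability guarantees that this safeguard allows.

Many safeguards have been studied. They include covariance resetting [3], exponential resetting [4], selective forgetting of eigenvalues [5] and adaptive process noise [6]. Lai and Bernstein [7], extending [5], prove stability for a large class of these schemes and relate them to the Kalman filter [8]. Their conditions are sufficient ones, and require the new gain to dominate the gain left by the least-squares update. Worst-case divergence is known for other methods that lack such a property, including certain adaptive filters [9] and Adam [10].

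Cui, Gaudio and Annaswamy [1], building on [2], drive the learning rate with a filtered information matrix and clip its eigenvalues. Theorem 2 of [1] asserts that a Lyapunov function is nonincreasing for every regressor. The proof assumes that adding a positive definite matrix to a gain below the ceiling, and then clipping, gives a matrix that dominates that gain. This holds for commuting matrices but not in general. The algebraic obstruction is classical and is related to Kadison's anti-lattice theorem [11]. By itself it does not decide stability, since another Lyapunov function might exist.

We make three contributions. First, we find the stability threshold of the algorithm of [1] for large $\lambda_\Gamma$, with its sharp constant. Depending on the tuning, the range claimed in [1] can be enlarged by an arbitrarily large factor, or it contains divergent cases. Second, we determine exactly when clipping is safe in the Kalman parameter tracker. Arbitrarily slight anisotropy of the process noise can destroy stability. Third, we characterize the projections that are safe for all process noise. We are not aware of earlier results showing that eigenvalue clipping causes divergence.

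Section 2 contains preliminaries, and Section 3 states the problem. Section 4 describes two algorithms, which are analyzed in Sections 5 and 6. Section 7 gives the counterexample, and Section 8 concludes.

## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|\cdot\|_{\ell^2}$ for the $\ell^2$ norm of a sequence over the time interval under discussion. For symmetric $X$, the matrices $X_+$ and $\operatorname{Proj}X=I-(I-X)_+$ are obtained by applying $\max(\cdot,0)$ and $\min(\cdot,1)$ to the eigenvalues.

**Definition 1.** A bounded sequence $\phi_k\in\mathbb R^N$ is persistently exciting (PE) if $\sum_{i=k+1}^{k+\Delta T}\phi_i\phi_i^\top\succeq\alpha I$ for some $\Delta T$, some $\alpha>0$ and all $k$.

The next lemma is a version of the Zeno effect for products of projections [12].

**Lemma 1.** Let $N\ge2$, $K\succ0$, $0<q<1$ and $x\ne0$. A finite product of maps $I-Kzz^\top$, with $z^\top Kz=q$, can turn $x$ into any prescribed direction with an arbitrarily small relative loss in $x^\top K^{-1}x$.

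*Proof.* A change of variables reduces the claim to $K=I$. Work in a plane containing both directions. The choice $z=\sqrt q(\sin\vartheta,-\cos\vartheta)$ sends $(1,0)$ to $(1-q\sin^2\vartheta,\,q\sin\vartheta\cos\vartheta)$. This turns the vector by $q\vartheta+O(\vartheta^2)$ and multiplies its norm by $1-O(\vartheta^2)$. Covering the required angle in $m$ equal steps loses a fraction $O(1/m)$. ∎

## 3 Problem Formulation

Consider the regression $y_k=\phi_k^\top\theta^*$, with estimate $\theta_k$ and error $x_k=\theta_k-\theta^*$. Put
$$u_k=\frac{\phi_k}{\sqrt{1+\|\phi_k\|^2}},\qquad e_k=u_k^\top x_k .$$
Every vector in the open unit ball is a possible $u_k$.

An algorithm is *stable* if $\|x_k\|\le c\|x_0\|$ for all $k$ and all regressors, with $c$ independent of the regressor. It is *divergent* if some bounded PE regressor makes $\|x_k\|$ grow exponentially. The problem is to decide which tunings have which property.

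## 4 Adaptive Laws with a Projected Learning Rate: The Algorithms

### 4.1 Algorithm A: Filtered Information Matrix

Algorithm A is Algorithm 2 of [1]. It has hyperparameters $\lambda_\Gamma,\kappa,\Gamma_{\max}>0$ and $0<\lambda_\Omega<1$, learning rate $\Gamma_k$, and information matrix $\Omega_k$. Set
$$\lambda=\lambda_\Gamma,\quad \nu=\lambda_\Omega,\quad\beta=1-\nu,\quad\rho=\kappa\Gamma_{\max}/\nu,\quad g=\lambda\nu\rho .$$
In the variables $K_k=\Gamma_k/\Gamma_{\max}$ and $W_k=\nu\Omega_k$, the algorithm reads
$$x_{k+1}=x_k-g\,e_kK_{k+s}u_k,\tag{1}$$
$$W_{k+1}=\beta W_k+\nu u_ku_k^\top,\tag{2}$$
$$K_{k+1}=\operatorname{Proj}\big[(1+\lambda)K_k-\lambda\rho K_kW_{k+1}K_k\big].\tag{3}$$
The recursion displayed in [1] has $s=1$, after an index shift, whereas the proofs in [1] use $s=0$. Theorems 1 and 4 below hold for both.

If $\rho\le1$, a gain that starts at the ceiling never moves. We therefore take $\rho>1$ and define
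$$D_k=I-K_k,\qquad d=\max\{1-1/\rho,\ \lambda(\rho-1)\}.$$
The lower bound $\Gamma_{\min}$ of [1] equals $(1-d)\Gamma_{\max}$. We assume throughout that
$$d<1,\qquad\lambda\nu\le1,\qquad 0\preceq W_0\preceq I,\qquad0\preceq D_0\preceq dI.\tag{4}$$
For $\rho>1$, the conditions on $\kappa$ in [1, Theorem 2] are
$$\lambda\rho>1,\qquad g<1,\qquad\beta\rho<1,\qquad\rho\nu^2<\lambda(\lambda+d)\Gamma_{\max}^3.\tag{5}$$
They imply the first two inequalities in (4). The last condition in (5) can always be met by rescaling $\kappa$ and $\Gamma_{\max}$ with $\rho$ fixed.

### 4.2 Algorithm B: Additive Inflation

Let $K_0=I$ and $Q_k\succeq0$, and consider
$$x_{k+1}=x_k-K_kz_kz_k^\top x_k,\quad \bar K_{k+1}=K_k-K_kz_kz_k^\top K_k,\quad K_{k+1}=\operatorname{Proj}(\bar K_{k+1}+Q_k).\tag{6}$$
We allow two normalizations of the regressor.

* With $z_k=\sqrt g\,u_k$ and $g\le1$, the possible $z_k$ are those with $\|z_k\|^2<g$. Algorithm A with $s=0$ is the case $Q_k=\lambda K_k-\lambda\rho\beta K_kW_kK_k$, which is positive definite under (5).
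* With $z_k=\sqrt{\Gamma_{\max}}\,\phi_k/\sqrt{1+\phi_k^\top\Gamma_k\phi_k}$, (6) is the clipped Kalman filter designed for a random walk with process noise covariance $\Gamma_{\max}Q_k$ and unit measurement variance. The possible $z_k$ are those with $z_k^\top K_kz_k<1$. This set contains the open unit ball and equals it when $K_k=I$. In this case we put $g=1$.

## 5 Stability and Divergence Analysis for Algorithm A

From (1),
$$\|x_{k+1}\|^2-\|x_k\|^2=-g\big(2-g\|K_{k+s}u_k\|^2\big)e_k^2+2g\,e_ku_k^\top D_{k+s}x_k.\tag{7}$$
We first bound the last term, and then construct regressors that make it dominate. The letter $c$ denotes constants that depend only on the tuning.

### 5.1 Boundedness of $K_k$

Equation (2) preserves $0\preceq W_k\preceq I$. Equation (3) is equivalent to
$$D_{k+1}=(S_k-\lambda I)_+,\qquad S_k=(1+\lambda)D_k+\lambda\rho K_kW_{k+1}K_k.\tag{8}$$

**Lemma 2.** For all $k$ and all vectors $z$, we have $0\preceq D_k\preceq dI$ and
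$$\|D_{k+1}z\|\le a\|D_kz\|+b\|W_{k+1}z\|,\qquad a=\frac{d(1+\lambda+\lambda\rho)}{\lambda+d},\quad b=\frac{d\lambda\rho}{\lambda+d}.\tag{9}$$

*Proof.* Suppose $0\preceq D_k\preceq dI$. The convex function $(1+\lambda)\delta+\lambda\rho(1-\delta)^2$ is at most $\lambda+d$ at $\delta=0$ and at $\delta=d$. Hence $0\preceq S_k\preceq(\lambda+d)I$, and (8) completes the induction.

On $[0,\lambda+d]$ we have $(t-\lambda)_+\le dt/(\lambda+d)$, so $\|D_{k+1}z\|\le d\|S_kz\|/(\lambda+d)$. Now use $\|K_kW_{k+1}K_kz\|\le\|W_{k+1}z\|+\|D_kz\|$. ∎

### 5.2 Bounds in Terms of the Prediction Error

The vector $P_k=W_kx_k$ satisfies
$$P_{k+1}=\beta P_k+\nu e_ku_k-g\,e_kW_{k+1}K_{k+s}u_k.\tag{10}$$
On an interval $0\le k<T$, put
$$E=\|e\|_{\ell^2}+c\big(\|W_0x_0\|+\|D_0x_0\|\big),$$
where $c$ is sufficiently large and independent of $T$.

**Lemma 3.** Suppose $d(1+\rho)<1$. The sequences $P_k$ and $W_{k+1}x_k$ have $\ell^2$ norm at most $(1+\lambda\rho)E$. The sequences $D_kx_k$ and $D_{k+1}x_k$ have $\ell^2$ norm at most $\gamma E$, where
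$$\gamma=\frac{d\rho\,[1+\lambda\rho+\nu(\lambda+d)]}{1-d(1+\rho)}.$$

*Proof.* Let $0\le\tau<1$, and let nonnegative sequences satisfy $p_{k+1}\le\tau p_k+m_k$. Then both $p$ and $\tau p+m$ have $\ell^2$ norm at most $(p_0+\|m\|_{\ell^2})/(1-\tau)$. Apply this in turn to
$$\|P_{k+1}\|,\ \|W_{k+1}x_k\|\le\beta\|P_k\|+(\nu+g)|e_k|,$$
$$\|D_{k+1}x_{k+1}\|,\ \|D_{k+1}x_k\|\le a\|D_kx_k\|+b\|W_{k+1}x_k\|+dg|e_k|.$$
Here $1-a=\lambda(1-d(1+\rho))/(\lambda+d)>0$ and $[b(1+\lambda\rho)+dg]/(1-a)=\gamma$. ∎

The sharp threshold requires finer estimates in the regime
$$\lambda\ge\lambda_0,\qquad\lambda^2(\rho-1)\le9,\tag{11}$$
where $\lambda_0$ is a large absolute constant. In the rest of Section 5, all constants in $O(\cdot)$ are absolute. Under (11),
$$d=\lambda(\rho-1)\le9/\lambda,\qquad\nu\le g/\lambda,\qquad g=\lambda\nu+O(\lambda^{-2}),\qquad\gamma=O(1).$$

**Lemma 4.** Under (11),
$$\|D_{k+s}(I-W_k)\|=O(\lambda^{-2})\quad(k\ge1),\tag{12}$$
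$$P_{k+1}=\beta P_k-g\,e_kW_ku_k+O(g/\lambda)|e_k|,\tag{13}$$
$$\|x_T\|^2-\|x_0\|^2=g\sum_{k<T}\Big[-\big(2-g\|K_{k+s}u_k\|^2\big)e_k^2+2e_ku_k^\top D_{k+s}P_k\Big]+O(g/\lambda)E^2.\tag{14}$$

*Proof.* By (8), $D_{k+1}(S_k-\lambda I)=D_{k+1}^2$. Therefore
$$D_{k+1}(I-W_{k+1})=D_{k+1}(S_k/\lambda-W_{k+1})-D_{k+1}^2/\lambda,$$
where
$$S_k/\lambda-W_{k+1}=\big((\rho-1)I-\rho D_k\big)W_{k+1}+\big((1+1/\lambda)I-\rho K_kW_{k+1}\big)D_k .$$
Together with (9), this gives
$$\|D_{k+1}(I-W_{k+1})z\|\le O(\lambda^{-2})\|W_{k+1}z\|+O(\lambda^{-1})\|D_kz\|.\tag{15}$$
Since $\|D_k\|\le9/\lambda$ and $\|W_{k+1}-W_k\|\le\nu$, (15) implies (12), and (10) implies (13).

By (7), equation (14) follows once we show
$$\|D_{k+s}(I-W_k)x_k\|_{\ell^2}=O(1/\lambda)E.$$
Lemma 3 and (15) give this bound for $D_{k+1}(I-W_{k+1})x_k$. For $s=1$, the difference from the required sequence is $\nu D_{k+1}(e_ku_k-P_k)$, which obeys the same bound. For $s=0$, replacing $x_k$ by $x_{k+1}$ costs $O(\lambda^{-2})|e_k|$. The one remaining term, at time $0$, is absorbed by the constant in $E$. ∎

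### 5.3 Construction of Regressors

Call $(K,W)=(I,0)$ the *rest state*. An *amplifying word* is a finite sequence in the open unit ball of $\mathbb R^2$ which, applied as $u_k$ from rest, strictly increases the norm of some error vector.

**Lemma 5.** If an amplifying word exists for $(\lambda,\nu,\rho)$, then one exists for every larger $\rho$. If one exists and (4) holds, Algorithm A is divergent for every $N\ge2$ and every $x_0\neq0$.

*Proof.* Let $0<\tau<1$. Replacing $(\rho,u_k)$ by $(\rho/\tau^2,\tau u_k)$ leaves $K_k$ and $x_k$ unchanged when $W_0=0$. This proves the first claim.

For the second, embed the word in $\mathbb R^N$ and append a small multiple of an orthonormal basis. By continuity, the extended word multiplies the error norm by at least some fixed $q>1$ whenever $K=I$, $W$ is small enough, and the error has the chosen direction. By orthogonal invariance, a rotated copy works for any other direction.

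Zero regressors leave $x_k$ fixed and make $W_k$ decay. Once $\rho W_k\preceq I/2$, each step multiplies the least eigenvalue of $K_k$ by at least $1+\lambda/2$, until it reaches $1$. Since $K_k\succeq(1-d)I$, a fixed number of zero regressors prepares any state for the word.

Alternate this waiting period with suitably rotated copies of the word. The resulting regressor is bounded, and the appended bases make it PE. The error grows by a factor of at least $q$ in each block, and all blocks have the same length. ∎

Let $n_1,n_2$ be an orthonormal basis of $\mathbb R^2$. Applied from rest, regressors $u_k=v_kn_2$ leave the error $n_1$ fixed. They produce $W_k=\operatorname{diag}(0,w_k)$ and $K_k=\operatorname{diag}(1,h_k)$, where
$$w_{k+1}=\beta w_k+\nu v_k^2,\qquad h_{k+1}=\min\{1,\ h_k(1+\lambda-\lambda\rho w_{k+1}h_k)\}.\tag{16}$$
The next lemma keeps the gain near the ceiling for as long as desired and then makes it oscillate.

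**Lemma 6.** Assume (11) and $\lambda^2(\rho-1)\ge4$. Put $v^2=1-\lambda^{-3}$ and $d'=\lambda(\rho v^2-1)=d+O(\lambda^{-2})$. System (16) has a trajectory indexed by $j\in\mathbb Z$, with $v_j=v$ and $w_j=v^2$, such that
$$1-h_j=\begin{cases}O(\lambda^{-2}),&j<0,\\0,&j\ge0\text{ even},\\d',&j\ge0\text{ odd}.\end{cases}$$
Each of its states can be reached from $(w,h)=(0,1)$ with inputs $|v_k|<1$.

*Proof.* Let $F(h)=h(1+\lambda-\lambda\rho v^2h)$. We have $d'>0$, $F(1)=1-d'$, and $F'\le-\lambda/2$ on $[1-d',1]$. Thus $F(1-d')\ge F(1-2d'/\lambda)\ge1$. The forward orbit of $h_0=1$ under (16) therefore alternates as claimed. Moreover, a branch of $F^{-1}$ is a contraction of $[1-2d'/\lambda,1]$. Iterating it defines $h_j$ for $j<0$, and $h_j\to1/(\rho v^2)$ as $j\to-\infty$.

It suffices to reach $(v^2,h_j)$ for very negative $j$. First raise $w$ to $1/\rho$ with a constant input, which keeps $h=1$. From there, $h$ follows any prescribed sequence $\eta_0=1,\eta_1,\dots$ in $(0,1]$ if
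$$w_{i+1}=\frac{1+\lambda-\eta_{i+1}/\eta_i}{\lambda\rho\eta_i},\qquad v_i^2=\frac{w_{i+1}-\beta w_i}{\nu}.$$
Go from $1$ to $h_{j-1}$ in small equal steps, and then to $h_j$. As the steps shrink and $j\to-\infty$, the differences $v_i^2-1/(\rho\eta_i)$ tend to zero uniformly. All $v_i^2$ thus approach the interval $[1/\rho,v^2]\subset(0,1)$, so the inputs are admissible. The final value of $w$ is $v^2$, because $h_j=F(h_{j-1})$. ∎

### 5.4 The Stability Threshold

**Theorem 1.** There are absolute constants $C$ and $\lambda_0$ such that the following hold under (4).

1. For every $\lambda>0$, Algorithm A is stable if $\rho-1\le 1/(8(1+\lambda)^2)$.
2. For $\lambda\ge\lambda_0$, it is stable if $\lambda^2(\rho-1)\le4(2-\lambda\nu)-C/\lambda$.
3. For $\lambda\ge\lambda_0$ and $N\ge2$, it is divergent from every $x_0\ne0$ if $\lambda^2(\rho-1)\ge4(2-\lambda\nu)+C/\lambda$.

In cases 1 and 2, every PE regressor gives uniform exponential convergence.

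*Proof.* For stability, it suffices to find $\chi<2-g$ such that, for all $T$,
$$\|x_T\|^2\le c\|x_0\|^2-g(2-g)\|e\|_{\ell^2}^2+g\chi E^2.\tag{17}$$
Young's inequality then gives
$$\sup_k\|x_k\|^2+\sum_{k\ge0}e_k^2\le c\|x_0\|^2.\tag{18}$$

*Part 1.* By (7) and Lemma 3, (17) holds with $\chi=2\gamma$. Here $g\le\rho\le9/8$ and $d\le1/(8(1+\lambda))$. Also, $1+\lambda\rho+\nu(\lambda+d)\le\frac{17}8(1+\lambda)$. Hence
$$2\gamma\le2\cdot\frac{153/512}{47/64}=\frac{153}{188}<\frac78\le2-g.$$

*Part 2.* Condition (11) holds, and $\|P\|_{\ell^2}=O(\lambda)E$. Take squared norms in (13) and sum. Using $1-\beta^2=2\nu-\nu^2$ and $\nu\le g/\lambda$, we obtain
$$2g\sum_ke_k(W_ku_k)^\top P_k\le\|x_0\|^2-2\nu\|P\|_{\ell^2}^2+O(g)E^2.\tag{19}$$
By (12) and $\|D_{k+s}-\frac d2I\|\le\frac d2$, for $k\ge1$ we have
$$e_ku_k^\top D_{k+s}P_k\le\tfrac d2\,e_k(W_ku_k)^\top P_k+\big(\tfrac d2+O(\lambda^{-2})\big)|e_k|\,\|P_k\|.$$
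The term with $k=0$ is at most $\|x_0\|^2$. Summing and using (19),
$$2g\sum_ke_ku_k^\top D_{k+s}P_k\le c\|x_0\|^2+gd\,\|e\|_{\ell^2}\|P\|_{\ell^2}-d\nu\|P\|_{\ell^2}^2+O(g/\lambda)E^2 .$$
The two middle terms add up to at most $g^2d\|e\|_{\ell^2}^2/(4\nu)$. Since $g/\nu=\lambda\rho$, equation (14) gives (17) with
$$\chi=\tfrac14\lambda^2(\rho-1)+O(1/\lambda).$$
This is less than $2-g$ when $C$ is large.

*Part 3.* By Lemma 5, it suffices to find an amplifying word when the hypothesis holds with equality. Taking $\lambda_0\ge C$, we then have $4\le\lambda^2(\rho-1)\le9$.

Fix an integer $m$. Starting from rest with error $n_1$, steer onto the trajectory of Lemma 6. Choose the entry point and the time origin so that continuing with $u_k=vn_2$ on $-m\le k<m$ would give
$$D_{k+s}=\delta_kn_2n_2^\top,\qquad\delta_k=1-h_{k+1}.$$
Instead apply $u_k=vn_2+\varepsilon_kn_1$, choosing $\varepsilon_k$ recursively so that $e_k=tf_k$, where
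$$f_k=-\beta^{|k|}\quad(k<0),\qquad f_k=(-\beta)^k\quad(k\ge0).$$
As $t\to0$ with everything else fixed, $x_k\to n_1$ and $\varepsilon_k\to0$. The choice is therefore possible for small $t$, with $\|u_k\|<1$. At time $-m$ we have $Wx=Dx=0$, so on this interval $E=|t|\,\|f\|_{\ell^2}$.

By (10), $P_k/t\to\zeta_kn_2$, where $\zeta_{-m}=0$ and
$$\zeta_{k+1}=\beta\zeta_k+v\big(\nu-gv^2(1-\delta_k)\big)f_k.\tag{20}$$
The coefficient of $f_k$ is $-g+O(g/\lambda)$. Define $\zeta^\circ_{-m}=0$ and $\zeta^\circ_{k+1}=\beta\zeta^\circ_k-gf_k$. Then
$$\|\zeta-\zeta^\circ\|_{\ell^2}=O(1)\|f\|_{\ell^2},\qquad\|\zeta^\circ\|_{\ell^2}=O(\lambda)\|f\|_{\ell^2}.$$
Up to $O(\lambda^{-2})$, the number $v\delta_k$ equals $d$ for even $k\ge0$ and $0$ otherwise. Thus (14) gives
$$\lim_{t\to0}\frac{\|x_m\|^2-1}{gt^2\|f\|^2_{\ell^2}}=-(2-g)+\frac{2d}{\|f\|_{\ell^2}^2}\sum_{\substack{0\le k<m\\k\text{ even}}}f_k\zeta_k^\circ+O(1/\lambda),\tag{21}$$
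with an error term that is uniform in $m$.

For $k\ge0$ we have $\beta f_k+f_{k+1}=0$, so $\zeta^\circ_k=\beta^k\zeta_0^\circ$ for even $k\ge0$. As $m\to\infty$,
$$\zeta_0^\circ\to\frac{g\beta}{1-\beta^2},\qquad\|f\|_{\ell^2}^2\to\frac{1+\beta^2}{1-\beta^2}.$$
The middle term on the right of (21) therefore tends to
$$\frac{2dg\beta}{(1-\beta^4)(1+\beta^2)}=\frac{dg}{4\nu}\big(1+O(\nu)\big)=\tfrac14\lambda^2(\rho-1)+O(1/\lambda).$$
For large $C$ and then large $m$, (21) is positive. A small $t\neq0$ gives an amplifying word.

*Convergence.* Estimate (18) applies from every starting time $j$. For $i\ge k$, (1) gives $|u_i^\top x_k|\le|e_i|+g\sum_{l=k}^{i-1}|e_l|$. Under PE, $\|x_k\|^2$ is therefore at most a constant times $\sum_{i=k}^{k+\Delta T}e_i^2$. Hence $\sum_{k\ge j}\|x_k\|^2\le c'\|x_j\|^2$, with $c'$ independent of $j$. These tail sums consequently decay geometrically. ∎

**Remark 1.** Condition (5) allows $\rho-1<\nu/\beta$. For large $\lambda$ and $9/\lambda^2<\nu\le1/(2\lambda)$, this range contains the divergent tuning $\rho=1+9/\lambda^2$. For $\nu\ll\lambda^{-2}$, Theorem 1 enlarges the range by a factor asymptotic to $8/(\lambda^2\nu)$, and no asymptotically larger factor is possible.

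**Remark 2.** Suppose that $\theta^*$ moves by at most $\Delta^*$ per step. This adds an input of size at most $\Delta^*$ to (1). In cases 1 and 2, PE then gives an ultimate error bound proportional to $\Delta^*$. In case 3 there is no such bound, even for $\Delta^*=0$.

## 6 Stability and Divergence Analysis for Algorithm B

Let $V_k=x_k^\top K_k^{-1}x_k$. Since $x_{k+1}=\bar K_{k+1}K_k^{-1}x_k$, we have the standard least-squares identity
$$x_{k+1}^\top\bar K_{k+1}^{-1}x_{k+1}=V_k-(z_k^\top x_k)^2.$$
As in [1, 5, 7], it follows that $\|x_k\|^2\le V_k\le V_0$ whenever
$$\bar K_k\preceq K_k\preceq I\quad\text{for all }k\ge1.\tag{22}$$

**Theorem 2.** Let $N\ge2$ and $Q_k=Q\succ0$. Algorithm B is stable if and only if $Q$ is a multiple of $I$ or $Q\succeq gI$. In every other case, for each $x_0\ne0$ there is a PE regressor of some period $T$ such that $x_{jT}=\mu^jx_0$ with $\mu>1$.

*Proof.* If $Q$ is a multiple of $I$, it commutes with $\bar K_k$, and (22) holds. If $Q\succeq gI$, then $K_k\equiv I$, and (22) holds again.

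Otherwise the least eigenvalue $q$ of $Q$ is less than $g$, and the eigenvectors of $Q$ form a nowhere dense set. We can thus choose $z$, not an eigenvector of $Q$, with $\|z\|^2<g$ and $z^\top Q^{-1}z>1$. The matrix $zz^\top-Q$ has exactly one positive eigenvalue $\delta$. Its unit eigenvector $n$ satisfies
$$(Q+\delta I)n=(z^\top n)z.$$
Hence $n$ is neither orthogonal nor parallel to $z$. Let $x$ be the normalized component of $n$ orthogonal to $z$. Then $n$ is neither orthogonal nor parallel to $x$.

Starting from gain $I$ and error $x$, apply $z$. The error does not move, and the gain becomes $K=I-\delta nn^\top$. Since $Kx$ is not parallel to $x$, there is a vector $z'$ with $(z'^\top x)(z'^\top Kx)<0$. Applying $tz'$ gives an error of squared norm
$$1-2t^2(z'^\top x)(z'^\top Kx)+O(t^4),$$
which exceeds $1$ for small $t\neq0$.

Next apply a multiple of an orthonormal basis, small enough to keep the norm above $1$. Then apply zero regressors. Each one raises the least eigenvalue of the gain by at least $q$ until it reaches $1$, so the gain returns to $I$.

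At gain $I$, any regressor with $\|z_k\|^2=q$ satisfies $z_kz_k^\top\preceq Q$ and leaves the gain unchanged. Lemma 1 therefore lets us turn $x_0$ into the direction of $x$ before the steps above, and turn the error back afterwards, with arbitrarily small loss. The whole sequence maps $(I,x_0)$ to $(I,\mu x_0)$ with $\mu>1$. Its periodic repetition is PE. ∎

**Remark 3.** Without clipping, the Kalman filter is exponentially stable for every PE regressor and every $Q\succ0$ [13]. In Theorem 2 it is therefore the safeguard that causes divergence. This happens although $qI\preceq K_k\preceq I$ at all times.

We next ask whether a different projection would do better. Call $\Pi$ a *projection* if it maps the positive definite matrices into $\{K:0\prec K\preceq I\}$ and fixes that set pointwise. No continuity or symmetry is assumed.

**Theorem 3.** Let $N\ge2$, and replace $\operatorname{Proj}$ in (6) by a projection $\Pi$. The error is bounded for all initial errors, all regressors and all bounded sequences $Q_k\succeq0$ if and only if $\Pi(X)=I$ for every $X\not\preceq I$. In particular, no continuous projection has this property.

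*Proof.* Resetting to $I$ satisfies (22). Conversely, suppose that $Y=\Pi(X)\ne I$ for some $X\not\preceq I$. The unit vectors with $x^\top X^{-1}x<1$ form a nonempty open subset of the sphere. Also, $Y^{-1}-I$ is positive semidefinite and nonzero. Hence there is a unit vector $x$ with
$$x^\top X^{-1}x<1<x^\top Y^{-1}x .$$
The first inequality says that $xx^\top\prec X$.

Start from $(I,x)$. With $Q_k=0$, cycle through an orthogonal basis of $x^\perp$, scaled so that $\|z_k\|^2=g/2$. The error stays fixed. The eigenvalues of the gain on $x^\perp$ obey $h\mapsto h-gh^2/2$, so $K_k\to xx^\top$. Once $K_k\preceq X$, take $z_k=0$ and $Q_k=X-K_k$. The gain becomes $Y$, and $V>1$.

The choice $Q_k=K_kz_kz_k^\top K_k$ holds the gain fixed, so Lemma 1 is available with any small $q$. Let $n_1,n_2$ be orthonormal eigenvectors of $Y$, and proceed as follows:

1. Turn the error to $n_1$, and use $Q_k$ to raise the eigenvalue along $n_2$ to $1$.
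2. Turn the error to $n_2$, and raise all remaining eigenvalues to $1$.
3. Turn the error back to the direction of $x$.

Raising these eigenvalues does not change $V$, and the turns lose arbitrarily little. We arrive at $(I,\mu x)$ with $\mu>1$, and the sequence can be repeated. Finally, resetting is discontinuous at any $K\preceq I$ with $\|K\|=1$ and $K\ne I$. ∎

**Remark 4.** A continuous safeguard does exist if it may use $\bar K$ and $Q\succ0$ separately. Simultaneous diagonalization suggests
$$K=\bar K+Q^{1/2}\operatorname{Proj}\big(Q^{-1/2}(I-\bar K)Q^{-1/2}\big)Q^{1/2}.$$
This equals $\bar K+Q$ whenever $\bar K+Q\preceq I$. It always satisfies (22), because $0\preceq\operatorname{Proj}M\preceq M$ for $M\succeq0$. With this replacement and $s=0$, the conclusion of [1, Theorem 2] holds under (5).

## 7 A Numerical Example

The preceding constructions choose the regressor freely. We now exhibit divergence for a moderate $\lambda_\Gamma$ and a plant in the model class of [1]. The calculation is done by hand and uses no simulation.

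**Theorem 4.** Take
$$\lambda_\Gamma=8,\qquad\lambda_\Omega=0.1,\qquad\kappa=0.11,\qquad\Gamma_{\max}=1,$$
with $\Gamma_0=I$ and $\Omega_0\succ0$ sufficiently small. These values satisfy the hypotheses of [1, Theorem 2]. For the plant $y_k=b_1^*r_{k-1}+b_2^*r_{k-2}$, there is a periodic input $r_k$ with PE regressor for which the error of Algorithm A grows exponentially from some $x_0$.

*Proof.* Here $\rho=1.1$, $g=0.88$ and $d=0.8$, so (5) holds. Let $r_k=R+t\xi_k$, where $R>0$ and $\xi$ has period $4m$. Put $n_1=(1,-1)/\sqrt2$, $n_2=(1,1)/\sqrt2$ and $v^2=2R^2/(1+2R^2)$. Then
$$n_2^\top u_k=v+O(t),\qquad n_1^\top u_k=t\varepsilon_k+O(t^2),\qquad\varepsilon_k=\frac{\xi_{k-1}-\xi_{k-2}}{\sqrt{2(1+2R^2)}}.$$

*The gain.* First consider the limiting case $v=1$, $t=0$, $W_0=0$. Let $\sigma_k=8(1.1w_k-1)=0.8-8.8(0.9)^k$. Then $\sigma_k<-0.06$ for $k\le22$, and $\sigma_k\in[0.02,0.8]$ for $k\ge23$. If $k\ge23$ and $h_{k-1}=1$, then $h_k=1-\sigma_k$. Since $\sigma_{k+1}=0.9\sigma_k+0.08$, the next value before clipping is at least
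$$(1-\sigma_k)(0.92+7.1\sigma_k)\ge1.04 .$$
Thus, at every positive even time, the matrix being clipped is at least $1.04I$. This uniform margin survives small uniform perturbations of the sequence $W_k$. For large $R$ and small $t$ and $\Omega_0$, we conclude that
$$K_k=I\quad(k\text{ even}),\qquad K_k=\operatorname{Proj}(9I-8.8W_k)\quad(k\text{ odd}).$$

The sequence $W_k$ approaches a periodic one. The one-period transition matrices of (1) therefore converge to a matrix $M(t)$, which is smooth near $t=0$. We have $M(0)=\operatorname{diag}(1,\mu_0)$ with $0<\mu_0<1$. Let $\mu(t)$ be the simple eigenvalue of $M(t)$ near $1$.

*First-order terms.* Along the corresponding solution of the limiting periodic system,
$$x_k=n_1+O(t),\quad n_2^\top x_k=tp_k+O(t^2),\quad e_k=tf_k+O(t^2),\quad P_k=t\zeta_kn_2+O(t^2).$$
Equation (7) gives $\mu(t)=1+O(t^2)$, so $p$, $f$ and $\zeta$ are periodic. At $t=0$, write $D_{k+s}=\delta_kn_2n_2^\top$, where $\delta_k$ alternates between $0$ and $8(1.1v^2-1)$. Then $\zeta$ obeys (20), and
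$$f_k=\varepsilon_k+vp_k,\qquad p_{k+1}=p_k-gv(1-\delta_k)f_k.$$
For a given $\varepsilon$, the periodic solution is unique.

Every periodic $f$ with $\sum(1-\delta_k)f_k=0$ over one period can be realized. Obtain $p$ by summation, choose its additive constant so that $\varepsilon=f-vp$ has mean zero, and obtain $\xi$ by another summation. In the first $2m$ steps, choose $f_k=-1$ where $\delta_k=0$ and $f_k=1$ elsewhere. Use the opposite signs in the other $2m$ steps.

*The multiplier.* The smaller eigenvalue of $W_j$ is $O(t^2)$. Hence $D_{k+s}x_k=(\delta_k/v^2)W_{k+s}x_k+O(t^2)$. Summing (7) over one period gives
$$\lim_{t\to0}\frac{\mu(t)^2-1}{gt^2}=\sum_k\Big[-\big(2-gv^2(1-\delta_k)^2\big)f_k^2+\frac{2\delta_k}{v}f_k\tilde\zeta_k\Big],\tag{23}$$
where $\tilde\zeta_k=\zeta_k$ for $s=0$, and $\tilde\zeta_k=0.9\zeta_k+0.1vf_k$ for $s=1$.

We evaluate (23) at $v=1$, where $|\zeta_k|\le7.8$. In the first half-period, the values of $\zeta$ at successive steps with $\delta_k=0.8$ follow the map $\zeta\mapsto0.81\zeta+0.7116$. They converge geometrically to $3.745\ldots$, and the corresponding limit of $\tilde\zeta_k$ exceeds $3.47$ for both values of $s$. The contribution of a pair of steps therefore converges geometrically to a number larger than
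$$-1.12-1.9648+1.6\cdot3.47>2.4 .$$
The second half-period is the same with signs reversed. Thus (23) is at least $4.8m-O(1)$.

Choose $m$ large, then $R$ large, and then $t\ne0$ small. By continuity, $\mu(t)>1$. A narrow cone around the dominant eigenvector of $M(t)$ is invariant and expanded under all sufficiently late transition matrices. Each step of (1) is invertible because $g<1$, so some initial error enters this cone and grows exponentially.

Finally, the input is positive, periodic and nonconstant. Its regressors therefore span $\mathbb R^2$ and are PE. ∎

## 8 Conclusions

Clipping the eigenvalues of a learning rate bounds the gain, but it can destabilize the estimate. For the algorithm of [1] and large $\lambda_\Gamma$, the largest safe value of $1-\Gamma_{\min}/\Gamma_{\max}$ is $4(2-\lambda_\Gamma\lambda_\Omega)/\lambda_\Gamma+O(\lambda_\Gamma^{-2})$, and Theorem 2 of [1] is false as stated. For the Kalman tracker, the classification in Theorem 2 is exact. Theorem 3 shows that no continuous projection of the updated gain alone is safe for all process noise, while Remark 4 gives a safeguard that works.

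We have not determined the threshold for small $\lambda_\Gamma$. There, Theorem 1 gives only a sufficient condition, and it does not decide the tunings simulated in [1].
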